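# A Logarithmic Approximation for the Metric Multiple Depot, Multiple Travelling Salesman Problem with Individual Workload Quotas

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper considers $k$ vehicles that start at given depots, jointly visit $n$ destinations and end at distinct final locations, where vehicle $i$ must visit at least $\ell_i$ destinations. Prescribing the exact number of destinations of every vehicle is a special case. When the costs are symmetric and satisfy the triangle inequality, a randomized algorithm with expected polynomial running time meets every quota at $O(m)$ times the optimal cost. Here $m=O(\log n)$ is the number of distinct values of $\lceil\log_2\ell_i\rceil$. The number of vehicles is part of the input, so the factor is constant for any fleet with a bounded number of different quotas. A Lagrangian lower bound is also given. For every fixed $\epsilon>0$ and arbitrary quotas, it yields paths within a constant factor of the optimal cost in which vehicle $i$ visits at least $\lfloor(1-\epsilon)\ell_i\rfloor$ destinations.**

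## I. Introduction

A surveillance plan that minimizes the total distance flown by a fleet of Unmanned Aerial Vehicles (UAVs) may give nearly all the work to one vehicle. Rathinam and Sengupta [1] require each vehicle to visit at least one site, and obtain a 2-approximation algorithm from a minimum cost constrained forest. A planner often needs more control, since vehicles with different sensors or operators should receive different shares of the sites. This raises two questions:

i. Can the number of sites be bounded from below, or fixed exactly, for each vehicle separately, while the total cost stays provably near the optimum?

ii. How much easier is the problem if a vehicle may fall slightly short of its share?

An algorithm has *approximation factor* $\rho$ if on every instance it returns a feasible solution costing at most $\rho$ times the optimum. We want running times that are polynomial in both the number of sites and the number of vehicles.

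Without workload constraints, factor $1+1/\sqrt2$ is known for vehicles that return to their depots [2]. For partitioning a metric graph into $k$ trees of prescribed sizes, with no depots, Guttmann-Beck and Hassin obtain factor $2k-1$ in time exponential in $k$ [3]. For vehicles with one common capacity at several depots, the known results include:

- a constant factor when the number of depots is fixed [4], [5];
- a constant factor when the capacity may be exceeded slightly [5], [6];
- a constant factor with neither restriction, in the recent work of Zhao and Xiao on cable installation with hard capacities [7].

A closely related problem asks for a cheapest forest in which every component has at least as much supply as demand [8]. Zhao and Xiao give an $(8+\epsilon)$-approximation for it by a reduction to rooted problems [9].

Individual quotas add a difficulty. Moving a group of sites to a distant vehicle with a large quota takes one trip, while moving the same group to vehicles with small quotas takes many. The cost of an assignment therefore depends on which vehicles it uses, and each magnitude of quota may favour a different forest. We know of no earlier polylogarithmic factor for this problem.

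For symmetric costs that satisfy the triangle inequality, this paper contributes the following:

- An $O(m)$-approximation algorithm that meets all quotas, where $m\le 1+\lceil\log_2 n\rceil$ counts their binary orders of magnitude (Theorem III.1). Its main step finds a single forest, costing a constant times the optimum, that serves all $m$ magnitudes at once (Theorem II.1).
- A lower bound that can be rounded with a constant loss, independent of $m$, if each quota is relaxed to $\lfloor(1-\epsilon)\ell_i\rfloor$ (Theorem IV.1).

Both algorithms are randomized. Their cost guarantees always hold, and their expected running times are polynomial. The constants are large and have not been optimized. The case $m=1$ is close to [7] and is not claimed as new. We do not obtain a constant factor for unrelaxed quotas when $m$ is unbounded.

Several ingredients come from earlier work. The reduction to rooted problems is in the spirit of [9]. The strategy of either rounding a fractional point or cutting it off follows [10]. Splitting a tour into blocks goes back to [11], and its combination with a matching appears in [4]. The reciprocal potential in Section IV is a scalar form of the barrier in [12].

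## II. Formulation of the Multiple Depot, Multiple TSP with Quotas

Let $V$ be the set of $n$ destinations, $S=\{s_1,\dots,s_k\}$ the depots and $F$ a set of $k$ final locations. The three sets are disjoint, but distinct locations may be at distance zero. The costs $c(u,v)$ are nonnegative integers, are symmetric, and satisfy the triangle inequality on $S\cup V\cup F$. The quotas $\ell_i$ are positive integers with $\sum_i\ell_i\le n$.

**Problem II.1:** Find $k$ paths of minimum total cost subject to the following constraints.

i. Path $i$ starts at $s_i$, passes through destinations only, and ends in $F$.

ii. Each final location ends exactly one path.

iii. Each destination lies on exactly one path.

iv. Path $i$ contains at least $\ell_i$ destinations.

Denote the optimal cost by $C_{opt}$. The problem of [1] has $\ell_i=1$ for all $i$. If $\sum_i\ell_i=n$, vehicle $i$ must visit exactly $\ell_i$ destinations.

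Let $Q_1<\dots<Q_m$ be the distinct values of $2^{\lceil\log_2\ell_i\rceil}$. Vehicle $i$ has *level* $t$ if $Q_t/2<\ell_i\le Q_t$. Note that $Q_{t+1}\ge2Q_t$. The following structure replaces the constrained forest of [1].

**Definition II.1:** A *quota forest* consists of a forest $H$ on $X=S\cup V$ and disjoint sets $A_1,\dots,A_k\subseteq V$ such that $|A_i|=\ell_i$ and $A_i$ lies in the component of $H$ containing $s_i$. Its *transport cost* is

$$\Lambda=\sum_{i=1}^k\frac1{\ell_i}\sum_{v\in A_i}c(s_i,v). \tag{1}$$

An optimal solution gives a quota forest with $c(H)\le C_{opt}$ and $\Lambda\le C_{opt}$. To see this, delete the last edge of each path and let $A_i$ be the first $\ell_i$ destinations on path $i$. The next theorem is the central result of the paper. Its proof is in the appendix.

**Theorem II.1:** A quota forest with $c(H)=O(C_{opt})$ and $\Lambda=O(m\,C_{opt})$ can be found in expected polynomial time. The hidden constants are absolute.

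It matters that the bound on $c(H)$ does not depend on $m$, because each level will traverse $H$ separately.

## III. Upper Bounds

The algorithm for Problem II.1 has three steps.

i. Find a quota forest by Theorem II.1.

ii. For each level, redistribute its destinations among its vehicles so that each vehicle can be connected cheaply to its share (Lemma III.1).

iii. Attach the remaining destinations and the final locations, and shortcut (Lemma III.2).

**Lemma III.1:** From a quota forest one can compute, in polynomial time, disjoint sets $A'_i\subseteq V$ with $|A'_i|=\ell_i$ and connected graphs $G_i$ containing $\{s_i\}\cup A'_i$ such that $\sum_ic(G_i)\le24\,m\,c(H)+3\Lambda$.

*Proof:* Double and shortcut each component of $H$ to get a path through its vertices. These paths have total cost at most $2c(H)$.

Fix a level $t$, and let $\Lambda_t$ be its contribution to (1). Form two lists for each component, both in path order. The first has $\ell_i$ copies of $s_i$ for each vehicle $i$ of level $t$. The second has the destinations in the sets $A_i$ of these vehicles. The quota forest pairs the entries of the two lists.

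Append fewer than $Q_t$ dummy pairs, located at the last vertex of the path, so that the common length is divisible by $Q_t$. Cut both lists into consecutive blocks of size $Q_t$. The *span* of a block is the length of the path between its first and last entries. Over all components, the spans of each kind of block sum to at most $2c(H)$.

The pairs form a $Q_t$-regular bipartite multigraph on the blocks, which splits into $Q_t$ perfect matchings. All the pairs together cost at most $Q_t\Lambda_t$, so the cheapest matching costs at most $\Lambda_t$.

In a component with dummies, the two last blocks must be matched to each other. If they are not, match them by a dummy pair, and match their former partners by any edge between those blocks. This adds at most $2c(H)$ overall. Matched blocks now have equal numbers of real entries.

For each matched pair of blocks, give one destination to each depot copy. A depot block meets at most three vehicles, since every quota of level $t$ exceeds $Q_t/2$. Each of these vehicles can be connected to its new destinations by paying for the span of the depot block, the matching edge, and twice the span of the destination block. The cost of level $t$ is therefore at most

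$$3\,[\,2c(H)+(\Lambda_t+2c(H))+4c(H)\,]=24c(H)+3\Lambda_t .$$

Summing over $t$ proves the lemma. ■

Let $C_1$ be the minimum cost of a spanning forest of $X$ with one depot in each tree. Let $C_2$ be the minimum cost of a perfect matching between $S$ and $F$. Both can be computed in polynomial time, and both are at most $C_{opt}$.

**Lemma III.2:** Let $A'_1,\dots,A'_k\subseteq V$ be disjoint, and let $G_i$ be a connected graph containing $\{s_i\}\cup A'_i$. One can compute paths satisfying constraints i–iii, with $A'_i$ on path $i$, of total cost at most $2\sum_ic(G_i)+2C_1+C_2$.

*Proof:* Take the forest defining $C_1$. Assign each destination outside $\bigcup_i A'_i$ to the depot of its tree. For vehicle $i$, double the union of this tree and $G_i$, and append the matching edge from $s_i$ to $F$. This gives a walk from $s_i$ to a final location. Shortcut every intermediate vertex that is repeated or not assigned to $i$. ■

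**Theorem III.1:** For symmetric costs satisfying the triangle inequality, the algorithm solves Problem II.1 with approximation factor $O(m)$ in expected polynomial time. In particular, the factor is $O(\log n)$ for all quotas, and $O(1)$ when the number of distinct quotas is bounded.

*Proof:* By the two lemmas, the output is feasible and costs at most $48\,m\,c(H)+6\Lambda+3C_{opt}$. Apply Theorem II.1. ■

## IV. Lower Bounds

Following the Lagrangian approach of [13] and [1], give each destination a price $\pi_v\ge0$. Let $T_i(A)$ be the cost of a minimum spanning tree on $\{s_i\}\cup A$, and define

$$w(\pi)=\sum_{i=1}^k\ \min_{A\subseteq V,\,|A|=\ell_i}\big[T_i(A)+\pi(A)\big]-\pi(V),\qquad C_{lp}=\max_{\pi\ge0}w(\pi). \tag{2}$$

Substituting the first $\ell_i$ destinations of each optimal path for $A$ shows that $w(\pi)\le C_{opt}$. Hence $C_{lp}\le C_{opt}$.

**Theorem IV.1:** Let $0<\epsilon\le1$. For symmetric costs satisfying the triangle inequality, one can find paths satisfying constraints i–iii in which path $i$ contains at least $\lfloor(1-\epsilon)\ell_i\rfloor$ destinations. Their cost is at most

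$$O(\epsilon^{-5})\,C_{lp}+2C_1+C_2 .$$

The expected running time is polynomial in the input size and $1/\epsilon$.

*Remark:* A vehicle whose relaxed quota is zero may fly directly to a final location.

Put $\sigma=\epsilon/5$ and $\ell'_i=\ell_i-\lfloor\sigma\ell_i\rfloor$. An *option* of vehicle $i$ is a pair $(G,A)$, where $A\subseteq V$ has size $\ell'_i$ and $G$ is a connected graph containing $\{s_i\}\cup A$.

**Lemma IV.1:** In polynomial time one can compute a distribution over the options of each vehicle such that:

- the probabilities $p_i(v)=\Pr[v\in A]$ satisfy $\sum_ip_i(v)\le1$ for every destination $v$;
- the expected graph costs $\kappa_i$ satisfy $\sum_i\kappa_i\le16\,C_{lp}/\sigma$.

*Proof:* We first show how to find, for any $i$ and $\pi\ge0$, an option with

$$\tfrac{\sigma}{8}\,c(G)+\pi(A)\le\min_{|A^*|=\ell_i}\,[T_i(A^*)+\pi(A^*)]. \tag{3}$$

Let $A^*$ attain the minimum. By trying $L=0,1,2,4,\dots$ and keeping the best result, we may assume $T_i(A^*)\le L\le2T_i(A^*)$. Put $g=\lfloor\sigma\ell_i\rfloor+1$.

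For each $j=1,\dots,\lfloor\ell_i/g\rfloor$, find the smallest price threshold at which Fact 1 of the appendix connects $s_i$ to $jg$ destinations within that threshold at cost at most $4L$. Every subset of $A^*$ has a spanning tree with $s_i$ of cost at most $2L$. So the threshold is at most the $jg$-th smallest price in $A^*$.

Let $G$ be the union of these trees. There are fewer than $1/\sigma$ of them, so $c(G)\le8T_i(A^*)/\sigma$. For each $h\le\ell'_i$, the interval $[h,h+g-1]$ contains a multiple of $g$ that is at most $\ell_i$. Thus the $h$-th cheapest destination of $G$ is no more expensive than the $(h+g-1)$-th cheapest of $A^*$. The $\ell'_i$ cheapest destinations of $G$ therefore satisfy (3).

Now consider the linear program that chooses the distributions, subject to $\sum_ip_i(v)\le1$, and minimizes $\frac\sigma8\sum_i\kappa_i$. Its dual maximizes $\sum_i\alpha_i-\pi(V)$ subject to $\pi\ge0$ and $\alpha_i\le\frac\sigma8c(G)+\pi(A)$ for every option of vehicle $i$.

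Search for a dual point of value at least $D$ by the ellipsoid method, testing only the options given by (3). A point that passes these tests has $w(\pi)\ge D$. So for $D>C_{lp}$ the search ends with an infeasible system. Whenever this happens, the polynomially many options generated support a primal solution of value less than $D$.

Start with $D>0$ so small that a basic solution of smaller value has value zero, and double $D$ until the search fails. The primal value obtained is at most $2C_{lp}$. ■

*Proof of Theorem IV.1:* We assign fractions of destinations to vehicles. Each destination has a stock $h_v$, initially $\sigma$. The vehicles are processed in turn. Vehicle $i$ performs the following step until its step sizes sum to 1.

i. Compute $M=\frac1{\ell'_i}\sum_vp_i(v)/h_v$. Let the step size $\lambda$ be $\sigma^3/M$ rounded down to a power of two, and reduced if necessary so that the sum does not exceed 1.

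ii. Call $v$ *short* if $h_v<\lambda/\sigma$. Draw an option $(G,A)$, conditioned on $A$ having at most $\sigma\ell'_i$ short destinations. Buy $G$ for vehicle $i$.

iii. Add $(1-\sigma)\lambda p_i(v)$ to every stock. Then move $(1-\sigma)^3\lambda$ to vehicle $i$ from the stock of each $v\in A$ that was not short.

Before conditioning, the expected fraction of short destinations in $A$ is at most $\lambda M/\sigma\le\sigma^2$. By Markov's inequality, the conditioning event has probability at least $1-\sigma$.

Consider one destination during one step. Let $h$ be its old stock, $h'=h+(1-\sigma)\lambda p_i(v)$, and $a$ the amount removed. Then $a\le\sigma h'$ and $\mathbb E\,a\le(1-\sigma)(h'-h)$. The stock therefore stays positive, and

$$\mathbb E\,\frac1{h'-a}\le\frac1{h'}+\frac{\mathbb E\,a}{(1-\sigma)h'^2}\le\frac1{h'}+\frac{h'-h}{h'^2}\le\frac1h .$$

Thus each $1/h_v$ is a nonnegative supermartingale with initial value $1/\sigma$.

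Fix $i$. For $u\in[0,1)$, let $M(u)$ be the value of $M$ in the step where the sum of the step sizes passes $u$, or zero if there is no such step. That step is determined before its draw, so optional stopping gives $\mathbb E\,M(u)\le1/\sigma$. Every step but the last has $2\lambda M/\sigma^3\ge1$. Hence the expected number of steps is at most

$$1+2\sigma^{-3}\int_0^1\mathbb E\,M(u)\,du\le1+2\sigma^{-4}.$$

Given the past, a step has expected cost at most $\kappa_i/(1-\sigma)$. The expected total cost is therefore $O(\sigma^{-5})C_{lp}$. Restart whenever the total cost or the total number of steps exceeds three times its bound. Each attempt succeeds with probability at least $1/3$.

A destination gives away at most $\sigma+(1-\sigma)\sum_ip_i(v)\le1$. Vehicle $i$ receives at least $(1-\sigma)^4\ell'_i\ge(1-\epsilon)\ell_i$, all from destinations in the graphs it bought. By integrality of network flows, these graphs contain disjoint sets $A'_i$ of size $\lfloor(1-\epsilon)\ell_i\rfloor$. Lemma III.2 completes the proof. ■

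## V. Conclusions

For metric costs and any number of vehicles, individual workload quotas can be met at $O(m)=O(\log n)$ times the optimal cost. Relaxing the quotas to $\lfloor(1-\epsilon)\ell_i\rfloor$ makes the factor a constant that depends only on $\epsilon$. Two questions remain open. One is whether a constant factor is possible for arbitrary quotas without relaxation. The other is whether similar guarantees hold for individual upper limits whose sum exceeds $n$.

## VI. Appendix

### A. Trees, Matchings and Cuts

Let $\delta(U)$ denote the set of edges leaving $U\subseteq X$. We use the following published results. All the algorithms in them run in polynomial time.

*Fact 1* [14]. In a metric, the cheapest tree containing a given root and a given number of other vertices can be approximated within factor 2.

*Fact 2* [15]. If $z\ge0$ has $z(\delta(U))\ge1$ for every $U$ that separates a set of terminals, one can connect the terminals at cost at most $2c(z)$.

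*Fact 3* [16], [17]. Let $z\ge0$ and $y_v\le1$ satisfy $z(\delta(U))\ge y_v$ whenever $v\in U$ and a fixed root $o$ is outside $U$. One can compute a distribution over polynomially many trees $T$ containing $o$ such that $\Pr[e\in T]\le2z_e$ and $\Pr[v\in T]\ge y_v$. This is the arborescence packing theorem applied to the bidirected graph.

*Fact 4* [18]. Let $g$ be a nonnegative monotone submodular function with marginal values at most $b$. Evaluate it on a set whose elements are chosen independently, and let $\mu$ be its mean. Then $\Pr[g\le(1-\theta)\mu]\le\exp(-\theta^2\mu/(2b))$.

*Fact 5* [19]. Given two matchings in a bipartite graph, their union contains a matching that covers the left vertices of the first and the right vertices of the second.

*Fact 6* [20]. Suppose a procedure either accepts a query point or returns an inequality of polynomially bounded encoding length that the point violates. After polynomially many queries, the ellipsoid method either finds an accepted point or has collected an infeasible system.

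The first lemma applies the growth and pruning procedure of [15] to the cuts of a fractional vector.

**Lemma VI.1:** Given an edge vector $x\ge0$ on $X$ and $\eta>0$, one can compute a spanning forest of cost at most $2c(x)/\eta$, and a set $U_P\supseteq P$ for each of its components $P$, with these properties:

i. The sets $U_P$ are distinct, form a laminar family, and are unions of components.

ii. If a component $P'$ lies in $U_P$, then $U_{P'}\subseteq U_P$.

iii. $x(\delta(U_P))\le\eta$.

*Proof:* Start with singleton clusters, and call a cluster $U$ active if $x(\delta(U))>\eta$. Raise variables $y_U$ of all active clusters at the same rate. When an edge $e$ between two clusters has $\sum_{U:e\in\delta(U)}y_U=c(e)$, add it and merge them. Stop when no cluster is active.

Call a set *dead* if it was an inactive cluster at some time. While exactly one remaining edge leaves some dead set, delete that edge.

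At any time of the growth phase, the surviving edges between the current clusters form a forest in which no inactive cluster has degree one. So the active clusters have average degree at most two, and the final cost is at most $2\sum_Uy_U$. Moreover,

$$\eta\sum_Uy_U\le\sum_Uy_U\,x(\delta(U))\le c(x).$$

Let $U_P$ be the smallest dead set that contains $P$ and that no surviving edge leaves. The final cluster containing $P$ is such a set. All the properties except distinctness are immediate.

Suppose $U_P=U_{P'}=U$ with $P\ne P'$. Before pruning, a path inside $U$ joined $P$ to $P'$. Consider the first edge of this path to be deleted, and the dead set $D$ responsible. By laminarity, $D\subsetneq U$. The path crosses $D$ exactly once, and no surviving edge leaves $D$. Hence $D$ contains $P$ or $P'$, which contradicts the choice of $U$. ■

### B. Serving One Tree at All Levels

Represent vehicle $i$ by $\ell_i$ *requests* located at $s_i$, each having the level of $i$. For $U\subseteq X$, let $R_t(U)$ be the set of requests in $U$ of level at most $t$. The cost of an injection $\psi$ from requests to destinations is $c(\psi)=\sum_rc(r,\psi(r))$.

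Suppose an edge set $H$ has already been bought. Let $\bar c\le c$ be the shortest path metric on $X$ in which the edges of $H$ have length zero. An edge of $\bar c$-cost $d$ can be realized by buying new edges of $c$-cost $d$.

Suppose also that $H$ contains a tree of cost $\tau$ on a vertex set $P$, with a depot $o\in P$ as its root. Let $V_1\supseteq\dots\supseteq V_m$ be given sets of available destinations. Call a number $\beta\ge\tau$ *sufficient* if there are injections $\psi_t:R_t(P)\to V_t$, for $t=1,\dots,m$, such that:

(a) every image $v$ has $c(o,v)\le\beta$;

(b) a tree of $\bar c$-cost at most $\beta$ joins $o$ to all the images;

(c) $\sum_t\bar c(\psi_t)/Q_t\le\beta$;

(d) $\sum_tc(\psi_t)/Q_t\le m\beta$.

**Lemma VI.2:** Let $\gamma=4000$. Given $\beta\ge\tau$, an algorithm with expected polynomial running time either correctly reports that $\beta$ is not sufficient, or finds new edges of cost at most $\gamma\beta$ and injections $\varphi_t:R_t(P)\to V_t$ such that:

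i. every image $v$ has $c(o,v)\le\beta$ and is joined to $o$ by $H$ and the new edges;

ii. $\sum_tc(\varphi_t)/Q_t\le\gamma m\beta$;

iii. for $t<m$, every image of $\varphi_t$ that lies in $V_{t+1}$ is an image of $\varphi_{t+1}$.

*Proof:* Delete from each $V_t$ the destinations with $c(o,v)>\beta$.

*Two tests.* Apply Fact 1, with metric $\bar c$ on $\{o\}\cup V_m$, to connect $o$ to a set $Y_0$ of $|R_m(P)|$ destinations. If $\beta$ is sufficient, then (b) and shortcutting show that this costs at most $4\beta$.

Next, solve the following system in nonnegative variables $z_e$, $y_v$ and $f_t(r,v)$, where $r\in R_t(P)$ and $v\in V_t$:

$$\begin{aligned}
&\textstyle\sum_vf_t(r,v)=1,\qquad f_t(v):=\sum_rf_t(r,v)\le y_v\le1,\\
&z(\delta(U))\ge y_v\quad\text{for } v\in U,\ o\notin U,\\
&\textstyle\bar c(z)\le\beta,\qquad\sum_t\bar c(f_t)/Q_t\le\beta,\qquad\sum_tc(f_t)/Q_t\le m\beta .
\end{aligned} \tag{4}$$

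The cut constraints can be separated by minimum cut computations. The system is feasible if $\beta$ is sufficient. If either test fails, report that $\beta$ is not sufficient.

*Cutting trees into pieces.* Fact 3 gives trees $T$ with probabilities $\mu_T$ such that $\sum_T\mu_T\bar c(T)\le2\beta$ and $p_v:=\Pr[v\in T]\ge y_v$. Call $v\in V_1$ *frequent* if $p_v\ge1/8$, and *rare* if $0<p_v<1/8$. Applying Fact 2 to eight times the mean incidence vector of $T$ connects all frequent destinations to $o$ at $\bar c$-cost at most $32\beta$.

For rare $v$, put $\rho_t(v)=f_t(v)/p_v\le1$, where $f_t(v)=0$ for $v\notin V_t$. List the rare destinations of each tree $T$ in depth-first order. Cut the list into consecutive *pieces*, closing a piece $J$ as soon as $\rho_t(J)\ge Q_t$ for some $t$. The last piece may remain unclosed. Then

$$\rho_t(J)\le2Q_t\quad\text{for every piece } J\text{ and every level } t. \tag{5}$$

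The cost of a piece is the $\bar c$-length of the path through it plus its least $\bar c$-distance to $o$. The paths in the pieces of $T$ have total length at most $2\bar c(T)$. The last piece is within distance $\bar c(T)$ of $o$. A closed piece $J$ is within distance

$$\sum_t\frac1{Q_t}\sum_{v\in J}\rho_t(v)\,\bar c(o,v),$$

because the weights $\rho_t(v)/Q_t$ sum to at least 1 for some $t$.

Every request in $P$ has $\bar c$-distance zero from $o$. So the displayed quantities, weighted by $\mu_T$ and summed over all pieces, total at most $\sum_t\bar c(f_t)/Q_t\le\beta$. The $\mu_T$-weighted cost of all pieces is thus at most $3\cdot2\beta+\beta=7\beta$.

*Sampling.* Select each piece of $T$ independently with probability $4\mu_T$. This is less than $1/2$, since a tree with a rare destination has $\mu_T<1/8$. A rare $v$ lies in a selected piece with probability at most $4p_v$ and at least $1-e^{-4p_v}\ge3p_v$.

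Let $Y$ consist of $Y_0$, the frequent destinations and the selected pieces. Connecting $Y$ to $o$ has expected cost at most $4\beta+32\beta+28\beta=64\beta$.

*Matching at one level.* Fix $t$ and write $Q=Q_t$. Order $R_t(P)$ as $r_1,\dots,r_N$ along the doubled tree of $P$, so that $\sum_jc(r_j,r_{j+1})\le2\beta$.

A frequent destination $v$ *offers* the amount $f_t(r_j,v)$ to $r_j$. A rare one offers $f_t(r_j,v)/p_v$ if it lies in a selected piece, and nothing otherwise. No destination offers more than 1 in total. The expected cost of all offers, each weighted by $c(r_j,v)$, is at most $4c(f_t)$.

Let $O_j$ be the total offer to $r_j$. Serve the requests fractionally in order, passing unserved demand on to the next request. The amount passed on from $r_j$ is

$$D_j=\max\{0,\,D_{j-1}+1-O_j\},\qquad D_0=0 .$$

We claim that $\mathbb E\,D_j\le160Q$. For an interval $I$ of requests, let

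$$W(I)=\sum_{r\in I}\ \sum_{v\text{ rare}}f_t(r,v),$$

and let $g(I)$ be the total offer to $I$ from rare destinations. Unwinding the recursion shows that $D_j$ is the maximum of zero and the values $W(I)-g(I)$ over intervals ending at $r_j$.

As a function of the selected pieces, $g(I)$ is a weighted coverage function, so it is monotone and submodular. Its marginal values are at most $2Q$ by (5), and its mean is at least $3W(I)$.

For each integer $h\ge1$, let $I_h$ be the shortest interval ending at $r_j$ with $W(I_h)\ge hQ$, if one exists. Fact 4 with $\theta=1/3$ gives

$$\Pr[\,g(I_h)<2hQ\,]\le e^{-h/12}.$$

Every interval $I$ ending at $r_j$ with $hQ\le W(I)<(h+1)Q$ contains $I_h$. For all such intervals, $W(I)-g(I)$ is at most $(h+1)Q$, and it is negative unless $g(I_h)<2hQ$. Intervals with $W(I)<Q$ contribute at most $Q$. Therefore

$$\mathbb E\,D_j\le Q\sum_{h\ge0}(h+1)e^{-h/12}=\frac{Q}{(1-e^{-1/12})^2}\le160Q .$$

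Serve the final amount $D_N$ from $Y_0\subseteq V_m\subseteq V_t$. This is possible because $|Y_0|\ge N$ and only $N-D_N$ units have been assigned. Each unit travels at most $\tau+\beta\le2\beta$ from $r_N$.

By the triangle inequality, we obtain a fractional matching of $R_t(P)$ into $Y\cap V_t$ of expected cost at most

$$4c(f_t)+160Q\cdot2\beta+160Q\cdot2\beta=4c(f_t)+640\,Q\beta .$$

Let $\psi_t$ be a cheapest injection of $R_t(P)$ into $Y\cap V_t$. By integrality of bipartite matching, it satisfies the same bound. Hence $\mathbb E\sum_tc(\psi_t)/Q_t\le644\,m\beta$.

With probability at least $1/3$, the new edges cost at most $192\beta$ and $\sum_tc(\psi_t)/Q_t\le1932\,m\beta$. Repeat the sampling until both bounds hold.

*Nesting.* Put $\varphi_1=\psi_1$. Given $\varphi_t$, apply Fact 5 to $\psi_{t+1}$ and to the pairs of $\varphi_t$ whose destination lies in $V_{t+1}$. This gives an injection $\varphi_{t+1}:R_{t+1}(P)\to Y\cap V_{t+1}$ that satisfies iii and has $c(\varphi_{t+1})\le c(\varphi_t)+c(\psi_{t+1})$. Since $Q_{t+1}\ge2Q_t$,

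$$\sum_t\frac{c(\varphi_t)}{Q_t}\le2\sum_t\frac{c(\psi_t)}{Q_t}\le\gamma m\beta .$$

This proves the lemma. ■

### C. Proof of Theorem II.1

Fix an optimal solution of Problem II.1. Let $H^*$ be its edge set without the edges to $F$, and let $x^*$ be the incidence vector of $H^*$. Let $\varphi^*$ map the requests of vehicle $i$ injectively to destinations on path $i$. If $Z$ is a union of components of $H^*$, then

$$\sum_t\frac1{Q_t}\sum_{r\in R_t(Z)}c(r,\varphi^*(r))\le2\,c(H^*[Z]). \tag{6}$$

Indeed, each of the $\ell_i$ requests of vehicle $i$ travels at most the length of its path, and $\ell_i\sum_{t:Q_t\ge\ell_i}1/Q_t\le2$.

Put $\eta=1/(8\gamma+4)$. Given an edge vector $x\ge0$, run the following procedure.

i. Apply Lemma VI.1 and let $H$ be its forest. Call the components *parts*, and let $\tau_P$ be the cost of the tree of part $P$.

ii. If some $U_P$ contains more requests than destinations, stop and return the inequality $x(\delta(U_P))\ge1$. It holds for $x^*$ and is violated by the given $x$.

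iii. Process the parts in nondecreasing order of $|U_P|$, extending injections $\varphi_1,\dots,\varphi_m$ that are initially empty. If $P$ has no depot, put $\beta_P=0$. Otherwise choose a depot $o_P\in P$, and let $V_t$ be the set of destinations in $U_P$ that are not yet images of $\varphi_t$. Apply Lemma VI.2 with $\beta=0,1,2,4,\dots$, skipping values below $\tau_P$. Let $\beta_P$ be the first value that succeeds. Add the new edges to $H$ and the new pairs to each $\varphi_t$.

Property iii of Lemma VI.2 keeps the image of $\varphi_t$ inside the image of $\varphi_{t+1}$. So the sets $V_t$ are nested, as that lemma requires.

Requests of a part $P'$ are always mapped into $U_{P'}$. By laminarity, when $P$ is processed, only requests located in $U_P$ have images in $U_P$. Step ii thus ensures $|V_m|\ge|R_m(P)|$. Consequently some $\beta$ of polynomial encoding length is sufficient, and step iii ends in expected polynomial time.

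**Lemma VI.3:** Every completed run of the procedure satisfies

$$\sum_P\beta_P\le4C_{opt}+2\sum_P\tau_P+(2\gamma+1)\sum_P\beta_P\,x^*(\delta(U_P)). \tag{7}$$

*Proof:* Call $P$ *closed* if no edge of $H^*$ leaves $U_P$, and *open* otherwise. For closed $P$, obtain $Z_P$ from $U_P$ by removing all the sets $U_{P'}\subsetneq U_P$ with $P'$ closed.

The sets $Z_P$ are disjoint. Each is a union of components of $H^*$ and a union of parts. By Lemma VI.1, $Z_P$ contains $P$, and its other parts are open. Let $\mathcal O_P$ be the set of these other parts. We show that, when a closed part $P$ containing a depot is processed, the number

$$\beta^*=2c(H^*[Z_P])+\tau_P+\gamma\sum_{P'\in\mathcal O_P}\beta_{P'}$$

is sufficient.

Consider an earlier request with an image in $Z_P$, and let $P'$ be its part. Then $U_{P'}\subsetneq U_P$. If $P'$ lay in a removed set, all of $U_{P'}$ would lie there too, and would miss $Z_P$. Hence $P'\in\mathcal O_P$.

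Fix $t$. From each $r\in R_t(P)$, move to $\varphi^*(r)$. If this destination is already the image $\varphi_t(r')$ of an earlier request, move to $r'$, then to $\varphi^*(r')$, and continue in the same way. Both maps are injective, so these alternating paths are disjoint. They stay in $Z_P$ and end at distinct destinations of $V_t$. Let $\psi_t(r)$ be the end of the path from $r$. We check (a)–(d).

Each pair of $\varphi_t$ is connected in $H$, and so has $\bar c$-length zero. Thus $H^*[Z_P]\cup H$ joins all the ends to $o_P$, which gives (b). For the same reason, (6) and the triangle inequality give (c).

In the metric $c$, the pairs of $\varphi_t$ must be paid for as well. By (6) and property ii of Lemma VI.2,

$$\sum_t\frac{c(\psi_t)}{Q_t}\le2c(H^*[Z_P])+\gamma m\sum_{P'\in\mathcal O_P}\beta_{P'}\le m\beta^*,$$

which is (d).

For (a), form a graph from $H^*[Z_P]$ and the tree of $P$. For each $P'\in\mathcal O_P$ with a depot, add its tree and a star from $o_{P'}$ to all the images of its requests. This graph joins every end to $o_P$. A simple path uses at most two edges of each star, each of cost at most $\beta_{P'}$. Also $\tau_{P'}\le\beta_{P'}$ for these parts. So every end is within distance

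$$c(H^*[Z_P])+\tau_P+3\sum_{P'\in\mathcal O_P}\beta_{P'}\le\beta^*$$

of $o_P$.

Since $\beta^*$ is an integer and every larger number is also sufficient, $\beta_P\le2\beta^*$. Sum this over the closed parts. The sets $Z_P$ are disjoint, so

$$\sum_{P\text{ closed}}\beta_P\le4C_{opt}+2\sum_P\tau_P+2\gamma\sum_{P\text{ open}}\beta_P .$$

Add $\sum_{P\text{ open}}\beta_P$ to both sides, and use $x^*(\delta(U_P))\ge1$ for open $P$. This gives (7). ■

It remains to find a good vector $x$. For $L=0,1,2,4,\dots$, run the ellipsoid method on $\{x:0\le x\le1,\ c(x)\le L\}$, applying the procedure to each query point in this set. Unless step ii returns an inequality, put $B=\sum_P\beta_P$. Accept the point if $B\le8L(1+1/\eta)$. Otherwise return

$$\sum_P\beta_P\,x(\delta(U_P))\ge2\eta B. \tag{8}$$

The query point violates (8), since its left side is at most $\eta B$ and $B>0$. The coefficients have polynomially bounded encoding length, independently of the query point.

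Suppose $L\ge C_{opt}$. Since $\sum_P\tau_P\le2L/\eta$, the first two terms on the right of (7) sum to less than $B/2$ whenever the point is rejected. Therefore $x^*$ satisfies (8), whatever the random choices were. The returned inequalities never become infeasible, and Fact 6 yields an accepted point. So the first acceptance occurs with $L\le2C_{opt}$, and at that time

$$c(H)\le2L/\eta+\gamma B=O(C_{opt}),\qquad\sum_t\frac{c(\varphi_t)}{Q_t}\le\gamma mB=O(m\,C_{opt}).$$

Finally, we combine the nested injections into one assignment. Let $\varphi_0$ be empty. From each request of level exactly $t$, follow the path that alternates between $\varphi_t$ and $\varphi_{t-1}$, starting with $\varphi_t$. It ends at a destination that is an image of $\varphi_t$ but not of $\varphi_{t-1}$. Assign this destination to the request.

For a fixed $t$, these paths are disjoint, have total cost at most $c(\varphi_t)+c(\varphi_{t-1})$, and stay within components of $H$. Different levels receive disjoint sets of destinations, because the images are nested. Let $A_i$ be the set assigned to the requests of vehicle $i$, and replace $H$ by a spanning forest of its components. The result is a quota forest. Since $\ell_i>Q_t/2$ at level $t$, and $Q_t\ge2Q_{t-1}$,

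$$\Lambda\le\sum_t\frac2{Q_t}\big[c(\varphi_t)+c(\varphi_{t-1})\big]\le3\sum_t\frac{c(\varphi_t)}{Q_t}=O(m\,C_{opt}).$$

This proves Theorem II.1. ■
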